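# Online Confidence Intervals for Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much a Gaussian process confidence interval must be widened when the data are collected adaptively. Standard guarantees multiply the posterior standard deviation by $\sqrt{\gamma_n}$, where $\gamma_n$ is the maximum information gain. This factor is necessary for worst-case kernels, but the correct factor for Matérn kernels has remained open. For half-integer smoothness on an interval, or on any compact metric graph, we show that its exact order is $\sqrt{\log n}$. On the cube $[0,1]^d$, we improve $\sqrt{\gamma_n}$ by a power of $n$ for every smoothness and dimension, and show that some power of $n$ is needed when $d\ge2$. Thus, for half-integer Matérn kernels, fixed-design intervals survive adaptive sampling up to logarithms if and only if $d=1$. In that case GP-UCB and Thompson sampling attain the minimax regret up to logarithms.

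## 1 Introduction

This paper studies confidence intervals for a function $f$ in a reproducing kernel Hilbert space (RKHS) when each query may depend on earlier noisy observations. Such intervals underlie Bayesian optimization and kernel-based reinforcement learning. They take the form $|\mu_n(x)-f(x)|\le\beta_n\sigma_n(x)$, where $\mu_n$ and $\sigma_n$ are the Gaussian process (GP) posterior mean and standard deviation.

For a fixed design and a fixed $x$, a constant $\beta_n$ suffices [21]. For adaptive designs, the available guarantees require $\beta_n\asymp\sqrt{\gamma_n}$ [1, 5]. For the Matérn kernel of smoothness $\nu$ in dimension $d$, this factor is $n^{d/(4\nu+2d)}$ up to logarithms [10, 22]. Vakili, Scarlett and Javidi [23] asked whether it can be removed.

We answer this question for every half-integer Matérn kernel in every dimension. The posterior covariance is the Green's function of an elliptic operator in which the data act as an absorbing potential. Noise observed in a region that other data shield from $x$ therefore has little effect on $\mu_n(x)$, and only the unshielded information must be paid for. For a differential operator on a network, this information is logarithmic in $n$, whatever the design. In higher dimension an entire hyperplane can be left unshielded.

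### 1.1 Related Work

Lattimore [13] showed that the $\sqrt{\gamma_n}$ factor is necessary in general in continuous time. Hu and Simchi-Levi [9] proved a discrete-time lower bound using a kernel with an additive linear component, and asked for the width of specific kernel families. Our lower bound adapts the steering mechanism of these two papers.

Near-minimax regret is attained by algorithms that restrict adaptivity [15, 24]. For GP-UCB [20], Whitehouse, Wu and Ramdas [25] obtained regret $\widetilde O(T^{(\nu+2d)/(2\nu+2d)})$ by tuning the regularization. Frequentist analyses of GP Thompson sampling (GP-TS) include [5, 17], and [14] analyzes both algorithms on metric graphs. Xu [26] lists as open whether GP-UCB can reach the Matérn minimax rate with polylogarithmic optimism.

Local information gains were used in [11] to analyze separate GPs fitted on a partition. Here we use them to analyze the global posterior. Exponential decay is classical for spline projections [6], and for smoothing splines with regular designs [16]. Our mesh uses a version of Shen's critical radius [18]. Section 3 combines a Caccioppoli inequality with tails, as in [7], with a dichotomy over scales familiar from harmonic measure and mean porosity [4, 12].

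### 1.2 Outline and Main Contributions

- Section 2 formulates the problem. Theorem 2.5 shows that the optimal width on metric graphs is of order $\sqrt{\log n}$.
- Section 3 treats all Matérn kernels on the cube. Theorem 3.3 improves $\sqrt{\gamma_n}$ polynomially, and Theorem 3.5 gives a polynomial lower bound for $d\ge2$.
- Section 4 derives regret bounds for GP-UCB and GP-TS.
- Section 5 states what remains open, and Appendix A proves the technical lemmas.

### 1.3 Notation

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the kernel and the domain, as do $c$ and $C$. The symbol $\widetilde O$ also hides logarithms. Throughout, $n\ge2$ and $\delta\in(0,1)$.

## 2 Confidence Intervals on Metric Graphs

### 2.1 Problem Statement

Let $k$ be a continuous kernel on a compact metric space $\mathcal X$, with $k(x,x)>0$ and RKHS $\mathcal H$. We observe $y_t=f(x_t)+\varepsilon_t$, where $\|f\|_{\mathcal H}\le B$. The queries $x_t$ are predictable with respect to a filtration, and the noise is adapted and conditionally $R$-sub-Gaussian. We call any such sequence of queries an *adaptive design*.

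Fix a regularization parameter $1\le\lambda\le n$. (A smaller fixed $\lambda$ is covered by rescaling $k$.) Let $K_t$ be the Gram matrix of $x_1,\dots,x_t$, let $\mathbf k_t(x)=(k(x,x_i))_{i\le t}$, and set

$$
\mu_t(x)=\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}(y_i)_{i\le t},\qquad
k_t(x,x')=k(x,x')-\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}\mathbf k_t(x'),
$$

and $\sigma_t^2(x)=k_t(x,x)$. By the Woodbury identity, $\mu_t(x)=\lambda^{-1}\sum_{i\le t}y_ik_t(x_i,x)$, and $k_t$ is the reproducing kernel of $\mathcal H$ for the inner product

$$
\langle u,v\rangle_t=\langle u,v\rangle_{\mathcal H}+\lambda^{-1}\sum_{i\le t}u(x_i)v(x_i).
$$

Hence $g=g_{t,x}:=k_t(\cdot,x)/\sigma_t(x)$ satisfies

$$
\|g\|_t=1,\qquad \langle g,v\rangle_t=v(x)/g(x)\quad\text{for all }v\in\mathcal H. \tag{1}
$$

For $U\subset\mathcal X$, define

$$
Z_{t,U}(v)=\frac1{R\sqrt\lambda}\sum_{i\le t:\,x_i\in U}\varepsilon_iv(x_i),\qquad
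W_n=\max_{t\le n}\,\sup_{x\in\mathcal X}|Z_{t,\mathcal X}(g_{t,x})|.
$$

Taking $v=f$ in (1) gives $(\mu_t(x)-f(x))/\sigma_t(x)=R\lambda^{-1/2}Z_{t,\mathcal X}(g)-\langle f,g\rangle_{\mathcal H}$. Therefore

$$
|\mu_t(x)-f(x)|\le\big(B+R\lambda^{-1/2}W_n\big)\sigma_t(x)\qquad\text{for all }t\le n,\ x\in\mathcal X. \tag{2}
$$

When $f=0$, the smallest valid multiplier is exactly $R\lambda^{-1/2}W_n$. Our goal is to determine the size of the *width* $W_n$ under the worst adaptive design.

### 2.2 Local Concentration and Information Gain

Let $D_t(U)=\log\det(I+\lambda^{-1}K_{t,U})$, where $K_{t,U}$ is the Gram matrix of those $x_i$, $i\le t$, that lie in $U$. The maximum information gain $\gamma_n$ is the supremum of $D_n(\mathcal X)/2$ over designs.

Our first lemma is the self-normalized inequality in Hilbert space [1, 25], applied to the predictable features $k(\cdot,x_i)\mathbf 1\{x_i\in U\}$.

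**Lemma 2.1.** *Fix a Borel set $U$. With probability at least $1-\delta$, for all $t$ and all $v\in\mathcal H$,*

$$
|Z_{t,U}(v)|\le\|v\|_t\sqrt{D_t(U)+2\log(1/\delta)}.
$$

The second is a form of the projection argument of [22]. It is proved in Appendix A, as are all later lemmas.

**Lemma 2.2.** *Let $t\le n$ and let $\mathcal E\subset\mathcal H$ be a closed subspace of codimension at most $M$. Suppose that $|u(x_i)|\le r_i\|u\|_{\mathcal H}$ for all $u\in\mathcal E$ and $x_i\in U$. Then*

$$
D_t(U)\lesssim M\log n+\lambda^{-1}\sum_{i\le t:\,x_i\in U}r_i^2.
$$

### 2.3 Choice of Kernel

In the rest of this section, $\mathcal X$ is a compact metric graph: finitely many edges $e\cong[0,L_e]$ glued at their endpoints. Fix an integer $m\ge1$ and put $\nu=m-\frac12$. Given constants $c_0,\dots,c_{m-1}\ge0$ and $c_m>0$, define for an interval $I$ within an edge

$$
\mathcal A_I(u,v)=\sum_{l=0}^mc_l\int_Iu^{(l)}v^{(l)}.
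$$

**Assumption 2.3.**

1. Every $u\in\mathcal H$ belongs to $H^m(e)$ on each edge, and $\sum_e\mathcal A_e(u,u)\le\|u\|_{\mathcal H}^2$.
2. Every $v\in H^m(e)$ compactly supported in the interior of an edge $e$ belongs to $\mathcal H$, and $\langle u,v\rangle_{\mathcal H}=\mathcal A_e(u,v)$ for all $u\in\mathcal H$.

The Matérn-$\nu$ kernel on an interval satisfies this assumption. On $\mathbb R$, its squared norm is a multiple of $\int(\kappa^2+\xi^2)^m|\widehat u|^2$, which has the form $\mathcal A_{\mathbb R}(u,u)$. On an interval, its norm is that of the minimal extension.

The assumption also holds for the Whittle–Matérn kernel $\sum_i(\kappa^2+\omega_i)^{-m}\psi_i(x)\psi_i(x')$ of [3], where $(\omega_i,\psi_i)$ are the eigenpairs of the Kirchhoff Laplacian. Indeed, $\int\psi_i^{(l)}\psi_j^{(l)}=\omega_i^l\delta_{ij}$, so its inner product is $\sum_e\mathcal A_e$ with $c_l=\binom ml\kappa^{2(m-l)}$. Smooth functions supported inside an edge lie in the domain of every power of the Laplacian, and part 2 follows by density.

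### 2.4 A Mesh Adapted to the Design

Fix $t\le n$ and an edge, and consider only the samples in its interior. For such a sample $y$, let $N(y,r)$ count those within distance $r$ of $y$ along the edge. Set

$$
\rho(y)=\min\{r>0:\ N(y,r)\,r^{2\nu}\ge\lambda\}.
$$

Since $2\nu\ge1$ and $\lambda\ge1$, we have $\rho(y)\ge1/n$.

Scan the samples in order of increasing $\rho$, and keep $y$ unless a point already kept lies within $4\rho(y)$ of it. Call the kept points $z_1<z_2<\cdots$ *knots*. By construction, for $i\ne j$ and every sample $y$,

$$
|z_i-z_j|>4\max\{\rho(z_i),\rho(z_j)\},\qquad \min_j|y-z_j|\le4\rho(y). \tag{3}
$$

The *blocks* are the intervals $I_j=[z_{(j-1)(m+1)+1},\,z_{j(m+1)+1})$, for $j=1,\dots,J$ with $J\ge0$ as large as possible. Each has $m$ interior knots. The energy of $u$ on a block is

$$
E_I(u)=\mathcal A_I(u,u)+\lambda^{-1}\sum_{i\le t:\,x_i\in I}u(x_i)^2.
$$

The next lemma says that a block holds enough data to cut a function off at bounded cost, yet carries only logarithmic information.

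**Lemma 2.4.** *Under Assumption 2.3, the following hold for every design.*

*(a) If $I$ is a block and $\theta$ is smooth with $|\theta^{(l)}|\lesssim|I|^{-l}$ for $0\le l\le m$, then $E_I(\theta u)\lesssim E_I(u)$ for all $u\in\mathcal H$.*

*(b) If $U$ is a vertex, or an interval in an open edge containing at most $3m+3$ knots, then $D_t(U)\lesssim\log n$.*

### 2.5 Width Bounds

**Theorem 2.5.** *Let Assumption 2.3 hold. For every adaptive design, with probability at least $1-\delta$,*

$$
W_n\lesssim\sqrt{\log(n/\delta)}.
$$

*Conversely, under independent $\mathcal N(0,R^2)$ noise, there is a fixed design for which $W_n\gtrsim\sqrt{\log(n/\lambda)}$ with probability tending to one as $n/\lambda\to\infty$.*

For fixed $\lambda$ and $\delta$, adaptivity therefore widens a uniform confidence band by only a constant factor.

*Proof.* Let $\mathcal U$ consist of the vertices and of the open subintervals of edges with endpoints in $n^{-1}\mathbb Z\cup\{L_e\}$. This family is deterministic and has $O(n^2)$ members. By Lemma 2.1, with probability at least $1-\delta$,

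$$
|Z_{t,U}(v)|\lesssim\|v\|_t\sqrt{D_t(U)+\log(n/\delta)}\qquad\text{for all }t,\ U\in\mathcal U,\ v\in\mathcal H. \tag{4}
$$

Work on this event and fix $t\le n$ and $x$.

*Step 1: decay across blocks.* On a given edge, write $E_j=E_{I_j}(g)$. Let $\theta_j$ be a rescaled smooth step that rises from $0$ to $1$ in the interior of $I_j$.

Suppose that $i<j$ and $x\notin I_i\cup\dots\cup I_j$. The function $(\theta_i-\theta_j)g$ belongs to $\mathcal H$, vanishes at $x$, and equals $g$ on the blocks strictly between $I_i$ and $I_j$. Testing (1) with it, and using Cauchy–Schwarz and Lemma 2.4(a) on the two end blocks, gives

$$
\sum_{i<l<j}E_l\le C(E_i+E_j).
$$

Let $r_j$ be the largest $r$ such that $I_{j-r},\dots,I_{j+r}$ all exist and avoid $x$, with $r_j=0$ if there is no such $r$. The sums $S_r=\sum_{|l-j|\le r}E_l$ satisfy $S_{r-1}\le C(S_r-S_{r-1})$ for $1\le r\le r_j$, and $S_r\le\|g\|_t^2=1$. Hence $E_j\le(C/(C+1))^{r_j}$. Each value of $r_j$ occurs at most five times on the edge, so

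$$
\sum_jE_j^{1/2}\lesssim1. \tag{5}
$$

*Step 2: decomposition of the noise.* For $1\le j<J$, put $v_j=(\theta_j-\theta_{j+1})g$. By Lemma 2.4(a), $\|v_j\|_t^2\lesssim E_j+E_{j+1}$. Let $v_0$ be $g$ minus the sum of these functions over all edges. By (5), the norms of all the pieces, including $v_0$, have a bounded sum.

Each $v_j$ with $j\ge1$ is supported in $I_j\cup I_{j+1}$. Knots are more than $4/n$ apart, so rounding the endpoints outward gives a member of $\mathcal U$ that contains this support and at most $3m+3$ knots.

The function $v_0$ vanishes on $I_2,\dots,I_{J-1}$ in every edge. It thus vanishes outside a disjoint union of $O(1)$ members of $\mathcal U$, each with at most $3m+3$ knots. These are the vertices, two rounded end intervals for each edge with $J\ge3$, and the open edges with $J\le2$.

Applying (4) and Lemma 2.4(b) to each piece and summing proves the upper bound.

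*Step 3: the converse.* Take $f=0$ and $N=\lfloor c(n/\lambda)^{1/(2\nu+1)}\rfloor$ equispaced sites inside one edge. Sample each $q=\lfloor n/N\rfloor$ times, put $\tau=\lambda/q$, and let $A$ be the Gram matrix of the sites.

Any vector $\alpha$ is interpolated by a sum $v$ of disjoint bumps with $\|v\|_{\mathcal H}^2\lesssim N^{2\nu}|\alpha|^2$. Since $|\alpha|^2\le\|v\|_{\mathcal H}(\alpha^\top A\alpha)^{1/2}$, we have $A\succeq\tau I$ when $c$ is small.

At the sites, the posterior variances are at most $\tau$. The posterior means form a centered Gaussian vector with covariance

$$
q^{-1}R^2\big(A(A+\tau I)^{-1}\big)^2\succeq(4q)^{-1}R^2I.
$$

By Anderson's inequality, their largest absolute value is $\gtrsim R\sqrt{q^{-1}\log N}$ with probability tending to one. Thus $W_n\gtrsim\sqrt{\log N}$. ∎

## 3 Confidence Intervals on the Cube

Now let $\mathcal X=[0,1]^d$, let $k$ be a Matérn kernel of any smoothness $\nu>0$, and put $s=\nu+d/2$. We take $\mathcal H$ to be its RKHS on $\mathbb R^d$, which changes neither the posterior nor $W_n$. Thus $\|u\|_{\mathcal H}^2$ is a multiple of $\int(\kappa^2+|\xi|^2)^s|\widehat u|^2$. The associated operator is nonlocal unless $s$ is an integer.

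### 3.1 Local Estimates

Write $|u|_{s,Q}$ for the Sobolev–Slobodeckij seminorm on a cube $Q$. For disjoint cubes, $\sum_Q|u|_{s,Q}^2\lesssim\|u\|_{\mathcal H}^2$.

**Lemma 3.1.** *There is an integer $b_0\ge2$ such that the following hold for every cube $Q\subset\mathcal X$ of side $\ell$.*

*(a) Divide $Q$ into $b^d$ congruent cubes, where $b\ge b_0$. If a finite set $Y\subset Q$ meets each of them, then $\sup_Q|u|\lesssim\ell^\nu|u|_{s,Q}+\max_Y|u|$ for all $u\in\mathcal H$.*

*(b) If $Q$ contains $N_Q$ of the first $t\le n$ samples, then $D_t(Q)\lesssim\big(1+(N_Q\ell^{2\nu}/\lambda)^{d/(2s)}\big)\log n$.*

Let $\mathcal B(z,r)$ be the closed cube with center $z$ and side $2r$. Fix a smooth function $\chi$, supported in the interior of $\mathcal B(0,1)$ and equal to one on $\mathcal B(0,1/2)$. Put $\chi_{z,r}=\chi((\cdot-z)/r)$. The next lemma bounds the local energy of $g=g_{t,x}$ by its $L^2$ norms, uniformly over designs.

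**Lemma 3.2.** *Let $0<r\le1$ and $z\ne x$. Suppose that $\Psi\ge|x-z|^{-s}$ and that $\|g\|_{L^2(\mathcal B(z,r'))}\le(r')^{2s}\Psi$ for all $r'\ge r$. Then $\|\chi_{z,r}\,g\|_t\lesssim r^s\Psi$.*

### 3.2 Upper Bound

**Theorem 3.3.** *For every Matérn kernel and every $d\ge1$, there is an exponent $0<a<d/(4\nu+2d)$ such that, for every adaptive design, with probability at least $1-\delta$,*

$$
W_n\lesssim(n/\lambda)^a\sqrt{\log(n/\delta)}.
$$

The proof separates two kinds of heavily sampled location. If the data surround a location at most scales, then $g$ has little energy there. The remaining locations have gaps nearby at many scales, so they occupy little volume.

*Proof.* Put $\eta=\nu/(10s)$ and fix an integer $b\ge\max\{b_0,4d/\eta\}$. A constant integer $p\ge2$ will be chosen in Step 1. Generation $j$ is the partition of $\mathcal X$ into cubes of side $b^{-j}$. Choose $J\ge p$ with

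$$
h:=b^{-J}\asymp(n/\lambda)^{-1/(4s)},
$$

and call the cubes of generation $J$ *cells*.

Fix $t\le n$ and $x$. A cell is *heavy* if it contains at least $\lambda h^{-2\nu}$ samples. A cube of generation $j\le J-p$ is *full* if each of its descendants in generation $j+p$ contains a heavy cell.

Let $Q$ be full, of generation $j$, and let $u\in\mathcal H$. Each heavy cell contains a sample $y$ with $u(y)^2\le h^{2\nu}\lambda^{-1}\sum u(x_i)^2$, where the sum runs over that cell. Apply Lemma 3.1(a) with these samples to each descendant of $Q$ in generation $j+p-1$. Squaring, integrating and summing gives

$$
\|u\|_{L^2(Q)}\le Cb^{-(j+p-1)s}\|u\|_t, \tag{6}
$$

with $C$ independent of $p$.

Consider a cell with center $z$ and ancestors $Q_0\supset Q_1\supset\cdots$. Call an index $0\le j\le J-p$ *good* if $Q_j$ is full and $Q_{j+1}$ does not touch its boundary. Call the cell *shielded* if $|x-z|\ge h^\eta$ and at most $2\eta J$ of these indices are not good.

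*Step 1: shielded cells have little energy.* For a shielded cell, define

$$
\Psi_j=\max\Big\{|x-z|^{-s},\ \sup_{i\in\mathbb Z,\ i\le j}b^{2si}\|g\|_{L^2(\mathcal B(z,b^{-i}))}\Big\}.
$$

We always have $\Psi_{j+1}\le b^{2s}\Psi_j$. Also $\Psi_0\lesssim h^{-\eta s}$, because $\|g\|_{L^2}\lesssim1$. Lemma 3.2, applied with $\Psi=b^{2s}\Psi_j$, gives

$$
\|\chi_{z,b^{-j}}\,g\|_t\lesssim b^{-js}\Psi_j. \tag{7}
$$

If $j$ is good, then $\mathcal B(z,b^{-j-2})\subset Q_j$, and $\chi_{z,b^{-j-1}}=1$ on this smaller cube. By (6) and (7),

$$
b^{2s(j+2)}\|g\|_{L^2(\mathcal B(z,b^{-j-2}))}\le C'b^{-(p-4)s}\Psi_{j+1},
$$

where $C'$ does not depend on $p$. Fix $p$ so that $C'b^{-(p-4)s}\le1$. Then $\Psi_{j+2}=\Psi_{j+1}$ for every good $j$. Consequently

$$
\Psi_J\le b^{2s(2\eta J+p)}\Psi_0\lesssim h^{-5s\eta}=h^{-\nu/2},
$$

and (7) yields

$$
\|\chi_{z,h}\,g\|_t\lesssim h^{s-\nu/2}. \tag{8}
$$

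*Step 2: unshielded heavy cells have little volume.* Pick a cell uniformly at random. If it is heavy and unshielded, one of the following three events occurs.

- Its center is within $h^\eta$ of $x$. This has probability $O(h^{\eta d})$.
- For more than $\eta J$ indices, $Q_{j+1}$ touches the boundary of $Q_j$. These events are independent and each has probability at most $2d/b\le\eta/2$. Hoeffding's inequality gives the bound $e^{-\eta^2J/2}$.
- The cell is heavy, and more than $\eta J$ of $Q_0,\dots,Q_{J-p}$ are not full.

For the third event, reveal the ancestors in order. When a non-full $Q_j$ appears, $Q_{j+p}$ contains no heavy cell with conditional probability at least $b^{-pd}$. Then resume from generation $j+p$. The event requires surviving at least $\eta J/p$ such trials, so its probability is at most $(1-b^{-pd})^{\eta J/p}$.

Hence the unshielded heavy cells have total volume $O(h^c)$ for some $c>0$.

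*Step 3: the noise.* Write $G=(n/\lambda)^{d/(2s)}$ and $\Lambda=\log(n/\delta)$. For a union $U$ of cells, of volume $|U|$, Hölder's inequality gives

$$
\sum_{Q\subset U}(N_Qh^{2\nu}/\lambda)^{d/(2s)}\le G\,|U|^{\nu/s}. \tag{9}
$$

Apply Lemma 2.1 to every cell at level $\delta h^d/2$, and to every union of cells at level $\delta\,2^{-h^{-d}}/2$. These families are deterministic, so all the bounds hold together with probability at least $1-\delta$.

Let $U_0$ be the union of the unshielded cells. By Fischer's inequality, $D_t(U_0)\le\sum_{Q\subset U_0}D_t(Q)$. By Lemma 3.1(b), a cell that is not heavy contributes $O(\log n)$. For the heavy cells, we use (9) and Step 2. This gives

$$
|Z_{t,U_0}(g)|^2\lesssim\big(h^{-d}+Gh^{c\nu/s}\big)\Lambda.
$$

On a shielded cell $Q$ with center $z$, we have $Z_{t,Q}(g)=Z_{t,Q}(\chi_{z,h}g)$. By (8), Cauchy–Schwarz, Lemma 3.1(b) and (9),

$$
\Big(\sum_{Q\text{ shielded}}|Z_{t,Q}(g)|\Big)^2\lesssim h^{2s-\nu-d}\sum_Q\big(D_t(Q)+\Lambda\big)\lesssim h^\nu\big(h^{-d}+G\big)\Lambda.
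$$

Since $h^{-d}\asymp\sqrt G$, both bounds are $O(G^{1-c'}\Lambda)$ for some $c'\in(0,1/2]$. They are uniform in $t$ and $x$, which proves the theorem. ∎

### 3.3 Lower Bound

Let $d\ge2$ and let $h$ be small. Let $z_1,\dots,z_N$ form a grid of spacing $h$ in the slice of $\mathcal X$ whose last coordinate is $1/2$, so that $N\asymp h^{-(d-1)}$. Let $A$ be their Gram matrix. Define

$$
\Sigma_h=\sum_{F=1,2,4,\dots;\ F\le1/h}F^{3/2-s}.
$$

This sum has order $1$ if $s>3/2$, order $\log(1/h)$ if $s=3/2$, and order $h^{s-3/2}$ if $s<3/2$.

**Lemma 3.4.** *We have $A\succeq ch^{2\nu}I$. Moreover, let $\eta'\in(0,1)$, $\zeta=\eta'h^{s-1/2}/\Sigma_h$, and $z_j'=z_j\pm\zeta e_d$ with arbitrary signs. Then, for all $v\in\mathcal H$,*

$$
\Big(\sum_j|v(z_j')-v(z_j)|^2\Big)^{1/2}\lesssim(\eta')^{\min\{\nu,1\}/2}h^\nu\|v\|_{\mathcal H}.
$$

**Theorem 3.5.** *Let $d\ge2$ and $f=0$, and let the noise be independent $\mathcal N(0,R^2)$. There is a two-stage design such that, with probability tending to one as $n/\lambda\to\infty$,*

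$$
W_n\gtrsim
\begin{cases}
(n/\lambda)^{\frac{d-1}{4\nu+2(d-1)}}, & d\ge3\ \text{ or }\ \nu>1/2,\\[4pt]
(n/\lambda)^{\frac{\nu}{2\nu+1}}\big/\log(n/\lambda), & d=2\ \text{ and }\ \nu\le1/2.
\end{cases}
$$

The first exponent is that of $\sqrt{\gamma_n}$ in dimension $d-1$.

*Proof.* Let $x_\pm$ be the centers of the two faces parallel to the slice, and put $\varphi=k(\cdot,x_+)-k(\cdot,x_-)$. This function vanishes on the slice. Its normal derivative there is positive, because the Matérn profile has negative derivative on $(0,\infty)$. Hence, for small $\zeta$,

$$
c_1\zeta\le\pm\varphi(z_j\pm\zeta e_d)\le C_1\zeta.
$$

Fix $\eta\in(0,1/10)$, small in terms of $c_1$ and $C_1$. By Lemma 3.4, there is an integer $q\asymp\lambda h^{-2\nu}$ for which $\tau=\lambda/q$ satisfies $A\succeq(\tau/\eta)I$. Choose $h\asymp(n/\lambda)^{-1/(2\nu+d-1)}$ so that $2Nq\le n$.

First sample each $z_j$ exactly $q$ times, and let $\xi_j$ be the mean observation. Then sample $z_j'=z_j+\operatorname{sign}(\xi_j)\zeta e_d$ exactly $q$ times, and let $\xi_j'$ be the mean observation. The entries of $Y=(\xi,\xi')$ are independent $\mathcal N(0,R^2/q)$.

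Define $S,S_0:\mathcal H\to\mathbb R^{2N}$ by

$$
Sv=\big((v(z_j))_j,(v(z_j'))_j\big),\qquad S_0v=\big((v(z_j))_j,(v(z_j))_j\big).
$$

Take $\zeta$ as in Lemma 3.4, with $\eta'$ a constant so small that $\|S-S_0\|\le\eta\sqrt\tau$. Put $M=SS^*+\tau I$ and $M_0=S_0S_0^*+\tau I$. Then $(1-\eta)^2M_0\preceq M\preceq(1+\eta)^2M_0$, so $\tau\|M^{-1}-M_0^{-1}\|\le3\eta$.

The matrix $M_0$ acts as $\tau I$ on vectors $(\alpha,-\alpha)$ and as $2A+\tau I$ on vectors $(\alpha,\alpha)$. If $\Pi$ is the orthogonal projection onto the former, it follows that $\|\tau M^{-1}-\Pi\|\le4\eta$.

The posterior mean after both stages is $\mu=S^*M^{-1}Y$. Also $S\varphi=(0,\phi)$, where $\phi_j=\varphi(z_j')$ has the sign of $\xi_j$. Thus

$$
\tau|\mu(x_+)-\mu(x_-)|=\tau|(S\varphi)^\top M^{-1}Y|\ge\tfrac12\phi^\top\xi-\tfrac12|\phi^\top\xi'|-4\eta|\phi||Y|.
$$

By Chebyshev's inequality, with probability $1-O(1/N)$,

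$$
\sum_j|\xi_j|\ge\frac{NR}{2\sqrt q},\qquad |Y|\le2R\sqrt{N/q},\qquad|\phi^\top\xi'|\le\frac{\eta\zeta NR}{\sqrt q}.
$$

The preceding lower bound is then at least $(c_1/4-\eta/2-8C_1\eta)\zeta NR/\sqrt q$, and the constant is positive by the choice of $\eta$. Since the posterior standard deviation is bounded, (2) with $B=0$ gives

$$
W_n\gtrsim\zeta N/\sqrt\tau\asymp h^{-(d-1)/2}/\Sigma_h.
$$

Substituting the orders of $h$ and $\Sigma_h$ completes the proof. ∎

## 4 Regret Bounds

Fix a horizon $T\ge10$. Let $\beta$ be the multiplier in (2), with $W_T$ replaced by its bound from Theorem 2.5 or Theorem 3.3 at level $\delta=1/T$.

GP-UCB queries a maximizer of $\mu_{t-1}+\beta\sigma_{t-1}$. GP-TS draws $f_t\sim\mathcal{GP}(\mu_{t-1},\beta^2k_{t-1})$ and queries its maximizer on a grid $\mathcal X_T$. The unit ball of $\mathcal H$ is uniformly Hölder, so we can choose a grid of size polynomial in $T$ on which the maximum of $f$ is within $B/T$ of its global maximum.

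Write $\mathrm{Reg}_T=\sum_{t\le T}(\max f-f(x_t))$. Constants in this section may also depend on $B$ and $R$.

**Corollary 4.1.** *Both algorithms satisfy the following bounds.*

*(a) Under Assumption 2.3, with $\lambda=1$, we have $\mathbb E\,\mathrm{Reg}_T=\widetilde O\big(T^{(\nu+1)/(2\nu+1)}\big)$.*

*(b) For every Matérn kernel on $[0,1]^d$, with $a$ as in Theorem 3.3 and $\lambda=T^{2a/(1+2a)}$, there is $c>0$ such that $\mathbb E\,\mathrm{Reg}_T=O\big(T^{(\nu+2d)/(2\nu+2d)-c}\big)$.*

On an interval, part (a) matches the minimax lower bound of [19] up to logarithms. On metric graphs it gives simple regret $\widetilde O(T^{-(2m-1)/(4m)})$, compared with $\widetilde O(T^{-(m-1)/(2m)})$ in [14]. Part (b) improves the exponent of [25] for every $\nu$ and $d$.

*Proof.* The identity $\sum_t\log(1+\sigma_{t-1}^2(x_t)/\lambda)=D_T(\mathcal X)$ gives $\sum_t\sigma_{t-1}(x_t)\lesssim\sqrt{T\lambda\gamma_T}$. Rounds in which the confidence band fails contribute $O(1)$ in expectation. In every other round, GP-UCB has regret at most $2\beta\sigma_{t-1}(x_t)$.

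For GP-TS we follow [2, 5]. Condition on the past data, assume that the band holds, and write $\sigma=\sigma_{t-1}$. Let $x^*$ maximize $f$ on the grid, and put

$$
\Delta=f(x^*)-f,\qquad \beta'=\beta\Big(1+\sqrt{2\log(2T|\mathcal X_T|)}\Big).
$$

With probability at least $1-1/T$, we have $|f_t-f|\le\beta'\sigma$ on the grid. Let $\bar x$ minimize $\sigma$ among the grid points with $\Delta\le\beta'\sigma$. On this event, $\Delta(x_t)\le2\beta'\sigma(\bar x)+\beta'\sigma(x_t)$.

Also, $f_t(x^*)\ge f(x^*)$ with probability at least $0.15$. When both events hold, $\Delta(x_t)\le\beta'\sigma(x_t)$, and so $\sigma(x_t)\ge\sigma(\bar x)$. Hence $\sigma(\bar x)\lesssim\mathbb E\sigma(x_t)$ and $\mathbb E\Delta(x_t)\lesssim\beta'\mathbb E\sigma(x_t)+1/T$.

Both algorithms therefore have expected regret $\widetilde O(\beta\sqrt{T\lambda\gamma_T})$.

For (a), apply Lemma 2.2 to the functions whose derivatives of order less than $m$ vanish at $\lceil T^{1/(2m)}\rceil$ equispaced points of each edge. Taylor's formula gives $\gamma_T\lesssim T^{1/(2\nu+1)}\log T$; for Whittle–Matérn kernels this is also [14, Lemma B.1].

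For (b), put $a_0=d/(4s)<1/2$. Lemma 3.1(b) gives $\gamma_T\lesssim(T/\lambda)^{2a_0}\log T$, so the regret exponent is $\frac12+\frac{a+a_0}{1+2a}$. This is strictly increasing in $a$ and equals $(\nu+2d)/(2\nu+2d)$ at $a=a_0$. ∎

## 5 Conclusions

For half-integer Matérn kernels, the question of [23] has a positive answer exactly in dimension one. There, and on every compact metric graph, the optimal uniform width is of order $\sqrt{\log n}$. For $d\ge2$ and every smoothness, the width is polynomial in $n$ but polynomially smaller than $\sqrt{\gamma_n}$.

Two questions remain open. We have not found the exact exponent for $d\ge2$, and the gain in Theorem 3.3 is not explicit. We also do not know whether the logarithmic bound holds in dimension one when $\nu$ is not a half-integer. In that case the operator is nonlocal, and we prove only Theorem 3.3.

## A Proofs of Technical Lemmas

*Proof of Lemma 2.2.* Projecting the features onto $\mathcal E^\perp$ and $\mathcal E$ gives $K_{t,U}=K'+K''$, with both terms positive semidefinite. The matrix $K'$ has rank at most $M$ and norm $O(n)$, and $K''_{ii}\le r_i^2$. The claim follows from

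$$
\log\det\big(I+\lambda^{-1}(K'+K'')\big)\le\log\det(I+\lambda^{-1}K')+\lambda^{-1}\operatorname{tr}K''. \qquad∎
$$

*Proof of Lemma 2.4.* (a) Write $E=E_I(u)$. For each of the $m$ interior knots $z_j$, put $\rho_j=\rho(z_j)$. By (3), the interval $[z_j-\rho_j,z_j+\rho_j]$ lies in $I$. It contains at least $\lambda\rho_j^{-2\nu}$ samples, so one of them, $p_j$, satisfies $|u(p_j)|\le\rho_j^\nu E^{1/2}$. Again by (3), $|p_i-p_j|\ge\max\{\rho_i,\rho_j\}$ for $i\ne j$.

Let $l\le m-1$, so that $l<\nu$. The divided difference of $u$ at any $l+1$ of these points is bounded in absolute value by

$$
\sum_j\rho_j^{\nu-l}E^{1/2}\le m|I|^{\nu-l}E^{1/2}.
$$

By Rolle's theorem, $|u^{(l)}|\lesssim|I|^{\nu-l}E^{1/2}$ at some point of $I$. The oscillation of $u^{(m-1)}$ on $I$ is $O(|I|^{1/2}E^{1/2})$. Downward induction on $l$ therefore gives $\sup_I|u^{(l)}|\lesssim|I|^{\nu-l}E^{1/2}$.

Thus $\|u^{(l)}\|_{L^2(I)}\lesssim|I|^{m-l}E^{1/2}$ for $0\le l\le m$. Leibniz's rule and $|I|\le L_e$ give $\mathcal A_I(\theta u,\theta u)\lesssim E$. The data term is $O(E)$ because $\theta$ is bounded.

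(b) At a vertex, the Gram matrix has rank at most one. For an interval $U$, consider the knots in $U$ together with the nearest knot on each side, where one exists. Let $\mathcal E$ consist of the functions whose derivatives of order less than $m$ vanish at these knots. Its codimension is bounded.

For a sample $y\in U$, let $r(y)$ be its distance to the nearest knot. Taylor's formula and Cauchy–Schwarz give $|u(y)|\lesssim r(y)^\nu\|u\|_{\mathcal H}$ on $\mathcal E$. By Lemma 2.2, it suffices to show that $\lambda^{-1}\sum_{x_i\in U}r(x_i)^{2\nu}\lesssim\log n$.

For any $r>0$, the samples in $U$ with $r<r(y)\le2r$ are covered by $O(1)$ intervals of length $r/4$. Each such sample has $\rho(y)>r/4$ by (3). An interval containing one of them therefore contains fewer than $\lambda(r/4)^{-2\nu}$ samples. Each of the $O(\log n)$ dyadic ranges between $1/n$ and $L_e$ thus contributes $O(1)$. Samples with $r(y)\le1/n$ contribute at most $n^{1-2\nu}\le1$. ∎

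*Proof of Lemma 3.1.* Let $Pu$ be the $L^2(Q)$ projection of $u$ onto polynomials of degree less than $s$. The Bramble–Hilbert lemma for integer and fractional orders [8], the Sobolev embedding and scaling give

$$
\sup_Q|u-Pu|\lesssim\ell^\nu|u|_{s,Q}. \tag{10}
$$

For $b_0$ large, Markov's polynomial inequality gives $\sup_Q|Pu|\le2\max_Y|Pu|$. This proves (a).

For (b), assume $N_Q\ge1$ and divide $Q$ into $M^d$ cubes, where $M=\lceil(N_Q\ell^{2\nu}/\lambda)^{1/(2s)}\rceil$. Let $\mathcal E$ consist of the functions whose polynomial projections vanish on all these cubes. By (10) and Lemma 2.2,

$$
D_t(Q)\lesssim M^d\log n+\lambda^{-1}N_Q(\ell/M)^{2\nu}\lesssim M^d\log n. \qquad∎
$$

*Proof of Lemma 3.2.* Replace every function $v$ by $r^{-\nu}v(z+r\,\cdot)$ and $x$ by $(x-z)/r$, keeping the same names. The inner product $\langle u,v\rangle_t$ becomes $(Lu,v)+V(u,v)$. Here $(\cdot,\cdot)$ is the $L^2$ pairing, and $V(u,v)$ is a nonnegative combination of point values of $uv$. The operator $L$ has symbol $\ell(\xi)=c(\kappa^2r^2+|\xi|^2)^s$.

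With $\Theta=r^s\Psi$, the hypotheses read

$$
|x|^{-s}\le\Theta,\qquad\|g\|_{L^2(\mathcal B(0,r'))}\le(r')^{2s}\Theta\quad\text{for }r'\ge1.
$$

Let $w(y)=(1+|y|^2)^{-M}$ for an integer $M>d+s$, and put $u=wg$. Summing over dyadic annuli gives

$$
\|u\|_{L^2}\lesssim\Theta,\qquad\int|g(y)|(1+|y|)^{-d-2s}\,dy\lesssim\Theta. \tag{11}
$$

By (1), $\langle g,w^2g\rangle_t=w(x)^2\le\Theta^2$. Since $V(g,w^2g)=V(u,u)$, we obtain

$$
\|u\|_t^2\le\Theta^2+\big|(Lu,u)-(Lg,wu)\big|. \tag{12}
$$

Split $L=L^{\rm lo}+L^{\rm hi}$, with symbols $\chi\ell$ and $\ell^{\rm hi}=(1-\chi)\ell$. We use throughout that $|\partial^\alpha\ell|\lesssim(\kappa r+|\xi|)^{2s-|\alpha|}$.

For the low frequencies, decompose $\chi\ell$ smoothly into dyadic pieces on which $\kappa r+|\xi|\asymp\varrho\lesssim1$. By integration by parts, each piece has convolution kernel $O\big(\varrho^{d+2s}(1+\varrho|y|)^{-2M}\big)$. Summing over $\varrho$, the kernel of $L^{\rm lo}$ is $O((1+|y|)^{-d-2s})$, uniformly in $r$. By (11), $|L^{\rm lo}g(y)|\lesssim(1+|y|)^{d+2s}\Theta$. Hence $L^{\rm lo}$ contributes $O(\Theta^2)$ to (12).

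For the high frequencies, note that $g=w^{-1}u$ and that $w^{-1}$ is a polynomial. With $D=-i\partial$, Leibniz's formula gives the finite sum

$$
(L^{\rm hi}g,wu)-(L^{\rm hi}u,u)=\sum_{\alpha\ne0}\frac1{\alpha!}\int\big[(\partial^\alpha\ell^{\rm hi})(D)u\big]\,\big[wD^\alpha(w^{-1})\big]\,u.
$$

This holds for Schwartz $g$, and for $g\in H^s$ by continuity. For $\alpha\ne0$, the operator $(\partial^\alpha\ell^{\rm hi})(D)$ maps $H^{s-1}$ to $H^{-s}$, uniformly in $r$. The function $wD^\alpha(w^{-1})$ and all its derivatives are bounded. The sum is therefore $O(\|u\|_{H^{s-1}}\|u\|_{H^s})$.

For every $\eta>0$, we have $\|u\|_{H^{s-1}}\|u\|_{H^s}\le\eta\|u\|_{H^s}^2+C_\eta\|u\|_{L^2}^2$. Also $\|u\|_{H^s}^2\lesssim\|u\|_t^2+\|u\|_{L^2}^2$. Taking $\eta$ small and absorbing in (12) gives $\|u\|_t+\|u\|_{H^s}\lesssim\Theta$.

Finally, $\chi g=(\chi/w)u$. Multiplication by $\chi/w$ is bounded on $H^s$ and for the form $V$, so $\|\chi g\|_t\lesssim\Theta$. ∎

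*Proof of Lemma 3.4.* Given $\alpha\in\mathbb R^N$, let $v=\sum_j\alpha_j\chi_{z_j,h/2}$. The bumps are disjoint, so $\|v\|_{H^l}^2\lesssim h^{d-2l}|\alpha|^2$ for integers $l\ge0$. Interpolation gives $\|v\|_{\mathcal H}^2\lesssim h^{-2\nu}|\alpha|^2$. The first claim follows from

$$
|\alpha|^2=\sum_j\alpha_jv(z_j)\le\|v\|_{\mathcal H}(\alpha^\top A\alpha)^{1/2}.
$$

For the second, take a Littlewood–Paley decomposition $v=\sum_Fv_F$ over $F=1,2,4,\dots$, so that $\|v_F\|_{L^2}\lesssim F^{-s}\|v\|_{\mathcal H}$. We use the Plancherel–Pólya inequality: if $u$ has frequencies $O(F)$, and each cube of side $1/F$ contains at most $m_F$ of the points $p_j$, then

$$
\sum_j|u(p_j)|^2\lesssim m_FF^d\|u\|_{L^2}^2.
$$

For any vertical displacements of the $z_j$, we may take $m_F\lesssim1+(Fh)^{-(d-1)}$. Apply the inequality to $v_F$, and also to $\partial_dv_F$ along the segments from $z_j$ to $z_j'$. This gives

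$$
\Big(\sum_j|v_F(z_j')-v_F(z_j)|^2\Big)^{1/2}\lesssim\min\{1,\zeta F\}\,F^{-\nu}\big(1+(Fh)^{-(d-1)/2}\big)\|v\|_{\mathcal H}.
$$

The coefficients with $F\le1/h$ sum to $O(\zeta h^{-(d-1)/2}\Sigma_h)=O(\eta'h^\nu)$. For $F>1/h$, use $\min\{1,\zeta F\}\le(\zeta F)^\vartheta$ with $\vartheta=\min\{\nu,1\}/2$. These coefficients sum to $O((\zeta/h)^\vartheta h^\nu)$. Since $\Sigma_h\gtrsim h^{s-3/2}$, we have $\zeta/h\lesssim\eta'$, and the claim follows. ∎
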